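# SPECTRAL MEASURES, MODALITY AND THE LIMIT OF RESOLUTION

Claude

*Autonomous unpublished manuscript*

This paper asks how many spectral peaks can be established from one stretch of a stationary Gaussian sequence whose spectrum may be continuous, discrete or mixed. A multiresolution criterion gives a lower confidence bound for the number of peaks. The bound is valid for every sample size and every spectral measure, and it is computed exactly in polynomial time. At each individual spectrum, the Kullback–Leibler information it requires exceeds the unavoidable amount by at most a squared logarithm, in the sample size and the dynamic range, per peak. For lines closer together than the Fourier frequencies the exact order of the limit of resolution is found. At signal-to-noise ratio $\rho$, a cluster of $K$ lines can be shown to consist of $K$ peaks precisely when its spacing is large compared with $n^{-1}\rho^{-1/(2\lfloor 3K/2\rfloor)}$. For two lines in noise of fixed level this is $n^{-7/6}$.

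## 1. Contents.

Section 1.1 states the peak problem and Section 1.2 outlines its solution. Section 2 explains why methods for independent data do not carry over. The procedure is defined in Section 3 and its performance is described in Section 4. Section 5 deals with closely spaced lines. The proofs are collected in Section 6.

### 1.1. The peak problem.

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be a stretch of a centered stationary Gaussian sequence. Its spectral measure $\mu$ is the finite measure on $[0,\pi]$ with
$$\mathbb E X_sX_t=\int\cos((s-t)\omega)\,d\mu(\omega).$$
We write $T(\mu)$ for the covariance matrix of $X$, $\mathbb P_\mu$ for its law and $M=\mu([0,\pi])>0$ for the total power. Densities, and integrals with no stated measure, refer to $d\omega/\pi$. White noise of variance $c$ thus has density $c$.

A measure $\nu$ has *at most $k$ peaks* if there are points
$$0=u_0\le b_1\le u_1\le\dots\le b_k\le u_k=\pi$$
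such that $\nu$ consists of possible atoms at the $b_j$ and a density which is nondecreasing on each $(u_{j-1},b_j)$ and nonincreasing on each $(b_j,u_j)$. The $b_j$ are the *peak points*, and the $b_j$ and $u_j$ together are the *turning points*. The least such $k\ge1$ is denoted by $k(\nu)$, with $k(\nu)=\infty$ if there is none.

**PROBLEM 1.1** (Peak problem). Given $\alpha\in(0,1)$, find a statistic $\hat k$, as large as possible, such that
$$\mathbb P_\mu(\hat k\le k(\mu))\ge1-\alpha\qquad\text{for every spectral measure }\mu.\tag{1.1}$$

Only a lower bound is asked for, as the number of modes admits no nontrivial upper confidence bound [Donoho (1988)]. There is a simple limit on how large $\hat k$ can be. Let $\mathrm{KL}(\mu,\nu)=\mathbb E_\mu\log(d\mathbb P_\mu/d\mathbb P_\nu)$ and
$$\Delta_k(\mu)=\inf\{\mathrm{KL}(\mu,\nu):k(\nu)\le k\}.$$
By Pinsker's inequality every statistic satisfying (1.1) obeys
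$$\mathbb P_\mu(\hat k>k)\le\alpha+\sqrt{\Delta_k(\mu)/2}.\tag{1.2}$$
This applies even to a statistic designed with knowledge of $\mu$.

The problem comes from Section 6 of Davies and Kovac (2004), who identify hidden periodicities with peaks. They ask for the spectral density with the fewest peaks subject to multiresolution bounds on the periodogram. Their bounds rest on the asymptotic independence of the periodogram ordinates, and they have no algorithm for the minimization. They also observe that bounds tight enough to separate two close lines create false peaks in a continuous component, and they leave open how to treat both kinds of spectrum well at the same time.

### 1.2. The solution.

We retain their principle of minimizing the number of peaks subject to multiresolution inequalities, but we change the inequalities. The results go beyond Davies and Kovac (2004) in four ways:

(i) the bound (1.1) holds for every $n$, with no assumption on $\mu$;

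(ii) the minimization is carried out exactly;

(iii) if $\mu$ has $K$ peaks and dynamic range $R$, then more than $k$ peaks are found once $\Delta_k(\mu)$ exceeds a multiple of $K\log^2(nR)$, which matches (1.2) up to this factor for lines, poles, jumps and smooth peaks alike;

(iv) the exact order of the smallest spacing at which $K$ lines can be told from every spectrum with fewer than $K$ peaks is determined.

### 1.3. Scope.

The Gaussian assumption is used throughout. The constants have not been tuned for data analysis, and we do not know the smallest possible factor in (iii). The limit in (iv) is attained by a supplementary test whose critical constant comes from a compactness argument and is not explicit.

### 1.4. Previous work.

Multiscale confidence statements about shape are well developed for independent observations; see Davies and Kovac (2001), Dümbgen and Spokoiny (2001) and Dümbgen and Walther (2008). We take from this work the idea of counting alternating significant highs and lows. Our algorithm is a left-to-right sweep of the kind used in the run method of Davies and Kovac (2001).

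The optimality theory of spectral estimation mainly concerns bounded, smooth densities; see Neumann (1996), Comte (2001) and Golubev, Nussbaum and Zhou (2010). Anevski and Soulier (2011) give pointwise limit laws for monotone spectral densities. The tests of Fisher (1929) and Thomson (1982) detect a line against a background which is flat or locally flat. The finite sample work closest to ours is that of Karnik, Romberg and Davenport (2022). They prove concentration inequalities for the multitaper estimate of a bounded density and show that leakage can be suppressed at logarithmic cost. We use the same principle, with the estimate of Welch (1967) and the taper of Dolph (1946). We know of no earlier bound for the number of peaks with properties (i) and (iii).

Work on super-resolution compares lines with other lines; see Shahram and Milanfar (2005), Batenkov, Goldman and Yomdin (2021) and He, Liu and Wang (2026). For worst-case amplitudes and noise, Liu and Zhang (2021) show that the spacing needed to exclude fewer than $K$ *lines* scales as the power $1/(2K-2)$ of the ratio of noise to amplitude. A single narrow continuous peak is not among their competitors. Section 5 admits all such competitors, with Gaussian amplitudes, and the corresponding power is $1/\lfloor3K/2\rfloor$. The count of three real parameters per line against two per complex observation is familiar from the identifiability theory of Wax and Ziskind (1989).

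## 2. The difficulties of the peak problem.

The first difficulty is leakage. A line of mass $a$ midway between two Fourier frequencies contributes an amount of order $an/j^2$ to the $j$th neighboring periodogram ordinate. All these contributions are functions of the same two Gaussian variables. Near a strong peak the ordinates are therefore far from independent, and their means say little about the local density.

The second difficulty is that a line does not average out. Its amplitude is drawn once, however long the record. The data give a good lower bound for its power but only a poor upper bound. For this reason our inequalities constrain the supremum and the infimum of a candidate over an interval and never its mass there.

The third difficulty concerns optimality. Whittle's approximation to $\mathrm{KL}(\mu,\nu)$ is not available uniformly over the spectra considered here. To prove (iii) we must turn the absence of significant peaks into a spectrum with few peaks which is close to $\mu$ in the exact divergence. Fitting one is not enough, since the estimation error along a monotone flank already contributes a divergence of order $n^{1/3}$.

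## 3. Tapers, multiresolution bounds and peaks.

### 3.1. The statistics.

Put $m=\lfloor n/2\rfloor$ and $z=2+\sqrt{2\log(n^2/\alpha)}$. A width $w=\pi2^{-j}$, $j\ge2$, is *admissible* if $mw/\pi\ge4z^2$. It partitions $[0,\pi]$ into *cells* $C_1,C_2,\dots$ of length $w$, closed on the left, the last one also containing $\pi$. A *run* $I$ is a union of consecutive cells, and $I^+$ is $I$ together with the adjacent cells.

For each admissible $w$ let $h_1,\dots,h_m$ be the real Dolph–Chebyshev taper. It is defined by $\sum h_s^2=1$ and
$$H(\omega)=\sum_{s=1}^m h_se^{is\omega}\ \propto\ e^{i(m+1)\omega/2}\,\mathsf T_{m-1}\!\left(\frac{\cos(\omega/2)}{\cos(w/2)}\right),$$
where $\mathsf T_{m-1}$ is the Chebyshev polynomial. Put $\varepsilon=4me^{-(m-1)w}$. Admissibility gives $n^2\varepsilon\le1$. Since $\mathsf T_{m-1}(\sec u)\ge\frac12e^{(m-1)u}$,
$$|H(\omega)|^2\le|H(0)|^2\le m,\qquad |H(\omega)|^2\le\frac{\varepsilon}{m}|H(0)|^2\quad\text{for }w\le|\omega|\le\pi.\tag{3.1}$$

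For a run $I$ define
$$S(I)=\sum_{t=0}^{m-1}\int_I\Big|\sum_{s=1}^mh_sX_{t+s}e^{is\omega}\Big|^2\frac{d\omega}{\pi},\qquad d=\frac{m|I|}{\pi}.$$
Leakage is allowed for by means of
$$\hat M=\frac{11}{\alpha^2n}\sum_{t=1}^nX_t^2,\qquad r_w=m\varepsilon\hat M.$$
The lower and upper bounds are
$$L(I)=\left(\frac{(\sqrt{S(I)}-z\sqrt{r_w})_+}{\sqrt d+z}\right)^2,\qquad U(I)=\frac{S(I)}{(\sqrt d-z)^2}.$$

### 3.2. A concept of approximation.

For an interval $J$ let $\overline\nu(J)$ be the least $c\le\infty$ such that $d\nu\le c\,d\omega/\pi$ on $J$. Let $\underline\nu(J)$ be the greatest $c$ such that $d\nu\ge c\,d\omega/\pi$ on $J$. We call $\nu$ *adequate* if
$$\overline\nu(I^+)\ge L(I)\quad\text{and}\quad\underline\nu(I^+)\le U(I)\tag{3.2}$$
for every admissible width and every run $I$.

**PROBLEM 3.1** (Multiresolution peak problem). Find $\hat k=\min\{k(\nu):\nu\text{ adequate}\}$ and a measure $\hat\nu$ which attains the minimum.

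**THEOREM 3.1.** (a) *For every $n$ and every spectral measure $\mu$, the probability under $\mathbb P_\mu$ that $\mu$ is adequate and $M\le\hat M$ is at least $1-\alpha$. In particular $\hat k$ satisfies* (1.1).

(b) *Problem* 3.1 *is solved by a step function which can be computed in $O(n^3)$ operations.*

### 3.3. A fitted density.

The solution $\hat\nu$ may have very thin spikes, so for estimation we widen them. Given an admissible $w$, put $G_i=\max\{r_w,\overline{\hat\nu}(C_i)\}$ and
$$\hat f_w=\min\Big\{n\hat M,\ \max_{|i'-i|\le3}G_{i'}\Big\}\qquad\text{on }C_i.\tag{3.3}$$
Cell suprema, running maxima and truncation can merge peaks but cannot create them. Hence $\hat f_w$ has at most $\hat k$ peaks.

## 4. Performance on test beds.

In this section $C$ and $C_0$ are absolute constants, and the value of $C$ may change between occurrences.

**TEST BED 4.1.** The measure $\mu$ has at most $K$ peaks. For a number $R\ge1$, the measure $\mu_R$ is obtained from $\mu$ by raising its density to $M/R$ wherever it is smaller.

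We say that $\mu$ has dynamic range at most $R$ if $\mu_R=\mu$. No smoothness and no upper bound on the density are imposed. For $\beta\in(0,1)$ put
$$\ell=\log\frac{nR}{\alpha\beta}.$$
The statistic $\hat k$ does not depend on $K$, $R$ or $\beta$.

**THEOREM 4.1.** *Consider Test bed* 4.1.

(a) *With probability at least $1-\alpha-\beta$ we have $\hat k\le K$ and*
$$\Delta_{\hat k}(\mu_R)\le CK\ell^2/\beta^2.$$
*On this event $\hat k>k$ for every $k$ with $\Delta_k(\mu_R)>CK\ell^2/\beta^2$.*

(b) *Suppose that $\mu_R=\mu$ and $K\le n$, and fix an admissible $w$ with $nw\ge C_0\ell$. Then with probability at least $1-\alpha-\beta$,*
$$\frac1n\mathrm{KL}(\mu,\hat f_w)\le\frac{C(nw)^3}{\beta^2}\Big(\frac Kn\Big)^{2/3}.$$

Part (a) is to be read together with (1.2). Suppose the dynamic range is polynomial in $n$. No valid procedure finds more than $k$ peaks if $\Delta_k(\mu)$ is small, and ours does so if $\Delta_k(\mu)$ is a large multiple of $K\log^2n$. The comparison holds at every single $\mu$ and not only in the worst case over a class. In part (b), the choice $nw\asymp\ell$ gives the usual rate for piecewise monotone functions up to logarithms, although $\mu$ may contain lines.

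For particular features one logarithm suffices, and the peak is also located.

**THEOREM 4.2.** *Let $\mu$ be arbitrary, $c\ge M/R$ and $0<\eta\le1$. Let $J_1,J,J_2$ be disjoint intervals, in this order, each of length at least $C\ell/(n\eta^2)$, with $\overline\mu(J_1)\le c$ and $\overline\mu(J_2)\le c$. Assume that either*

(i) *$\underline\mu(J)\ge(1+\eta)c$, or*

(ii) *$\mu$ has an atom of mass at least $C\ell c/(n\beta^2)$ at the midpoint of $J$.*

*Then with probability at least $1-\alpha-\beta$ every adequate measure has a peak point in the convex hull of $J_1\cup J_2$.*

## 5. The limit of resolution.

Theorem 4.2 separates lines whose distance is of order $(\log n)/n$. We now consider closer lines. Fix $K\ge2$ and $B>1$, and put
$$q=\lfloor3K/2\rfloor.$$

**TEST BED 5.1.** For $\delta>0$ and $n^{-B}\le\sigma^2\le1$, the measure $\mu$ is the sum of a measure $\mu_0$ and $K$ atoms at $\omega_1<\dots<\omega_K$, where:

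(i) the atoms have masses in $[1/B,B]$ and lie in $[1/B,\pi-1/B]$;

(ii) $\delta\le\omega_{l+1}-\omega_l\le B\delta$ for $l<K$;

(iii) $\mu_0$ has total mass at most $B$ and has a density bounded by $\sigma^2$ on $[\omega_1-1/B,\omega_K+1/B]$.

The signal-to-noise ratio is $\rho=n/\sigma^2$.

**THEOREM 5.1.** (a) *For each $\alpha$ there is a constant $A=A(K,B,\alpha)$ with the following property. For all large $n$ there is a test, not depending on $\delta$ or $\sigma$, whose size over all spectral measures with fewer than $K$ peaks is at most $\alpha$, and whose power on Test bed* 5.1 *is at least $1-\alpha$ whenever*
$$n\delta\ge A\rho^{-1/(2q)}.$$

(b) *Suppose that $n\delta\rho^{1/(2q)}$ stays bounded as $n\to\infty$. If the size of a sequence of tests over the spectral measures with one peak tends to zero, then so does its minimal power on Test bed* 5.1.

For fixed $\sigma$ the critical spacing is $n^{-7/6}$ for two lines, $n^{-9/8}$ for three and $n^{-13/12}$ for four. Replacing $\hat k$ by $\max\{\hat k,K\}$ when the test rejects preserves (1.1), with $2\alpha$ in place of $\alpha$.

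The exponent can be understood as follows. A narrow cluster enters the data through the complex moments of its random amplitudes. The moment of order $j$ is visible when $\rho(n\delta)^{2j}$ is large. The $3K$ real parameters of $K$ lines leave the first $q$ moments free, just as they are for one continuous peak. The first constraint appears at order $q$. The main task in the proof of (a) is to show that no spectrum with fewer peaks, whatever its structure on finer or coarser scales, can imitate this constraint.

## 6. Proofs.

### 6.1. Gaussian quadratic forms.

We use three standard facts.

*Concentration.* If $Z$ is a standard Gaussian vector and $F$ a matrix, then $\|FZ\|$ exceeds its mean by $\|F\|\sqrt{2x}$ with probability at most $e^{-x}$, and likewise in the downward direction. The square of the mean lies between $\|F\|_{\rm HS}^2-\|F\|^2$ and $\|F\|_{\rm HS}^2$.

*Anderson's inequality* [Anderson (1955)]. Adding an independent vector to a centered Gaussian vector does not increase the probability of a symmetric convex set.

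*Small values.* Let $V=\sum\gamma_jZ_j^2$ with $\gamma_j\ge0$ and $\sum\gamma_j=1$. Then
$$\mathbb P(V\le u)\le\sqrt{eu},\qquad\text{and}\qquad\mathbb P(V\le u)\le4u\quad\text{if }\max\gamma_j\le\tfrac34.\tag{6.1}$$
Indeed $\mathbb P(V\le u)\le e^{tu}\prod(1+2t\gamma_j)^{-1/2}$. For the first bound take $t=1/(2u)$. For the second take $t=1/u$ and use $\sum_{i<j}\gamma_i\gamma_j\ge1/8$.

Write $S(I)=X^{\mathsf T}A_IX$. Parseval's identity gives $0\le A_I\le\mathrm{Id}$, and $\operatorname{tr}A_I=d$. Moreover
$$\mathbb E_\nu S(I)=m\int\psi_I\,d\nu,\qquad\psi_I(\theta)=\frac1{2\pi}\int_I\big(|H(\omega+\theta)|^2+|H(\omega-\theta)|^2\big)\,d\omega.$$
Since $\psi_{[0,\pi]}=1$, it follows from (3.1) that
$$\psi_I\le\varepsilon\ \text{ outside }I^+,\qquad\psi_{I^+}\ge1-\varepsilon\ \text{ on }I.\tag{6.2}$$

### 6.2. Proof of Theorem 3.1.

PROOF OF (a). By (6.1), $\mathbb P(M>\hat M)\le\alpha/2$. Fix $w$ and $I$, and let $x=\log(n^2/\alpha)$.

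Suppose $c=\overline\mu(I^+)$ is finite. Write $X=X'+X''$, where the summands are independent and their spectral measures are the restrictions of $\mu$ to $I^+$ and to its complement. Then $\|A_I^{1/2}X'\|$ is distributed as $\|FZ\|$ with $\|F\|^2\le c$ and $\|F\|_{\rm HS}^2\le cd$. For $X''$ both squared norms are at most $m\varepsilon M$, by (6.2). Hence, except with probability $2e^{-x}$,
$$\sqrt{S(I)}\le\sqrt c\,(\sqrt d+z)+z\sqrt{m\varepsilon M}.$$
When $M\le\hat M$ this gives $c\ge L(I)$.

Now let $c=\underline\mu(I^+)$. By Anderson's inequality it suffices to bound the lower tail of $S(I)$ when the density is $c$ on $I^+$ and zero elsewhere. In that case $\|F\|^2\le c$ and $\|F\|_{\rm HS}^2\ge c(d-m\varepsilon)\ge c(d-1)$. The mean of $\sqrt{S(I)}$ is thus at least $\sqrt c\,(\sqrt d-2)$. Except with probability $e^{-x}$ we obtain $\sqrt{S(I)}\ge\sqrt c\,(\sqrt d-z)$, that is, $c\le U(I)$.

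An admissible width has at most $n/32$ cells, so there are fewer than $n^2/6$ pairs $(w,I)$. The total exceptional probability is at most $\alpha$. □

PROOF OF (b). If there is no admissible width the problem is trivial. Otherwise regard each inequality in (3.2) as a *demand* on the interval $J=I^+$. A high demand requires the function to reach $L$ somewhere on $J$, and a low demand requires it to fall to $U$. Give the demands distinct *deadlines*, each in the interior of the last cell of the finest admissible partition that is contained in $J$.

We build a step function from left to right, starting at level zero in a rising phase. If a demand has already been met on its interval when its deadline arrives, do nothing. Otherwise call it *active* and move the level to the demanded value, with two additions:

- For an active low demand in a rising phase, first insert a very short spike of height $\max L$ and begin a falling phase.
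- For an active high demand in a falling phase, first insert a very short piece at level zero and begin a rising phase.

A demand which begins a phase belongs to that phase. The resulting function is adequate. If it has $k$ rising phases it has at most $k$ peaks.

Consider an active high demand $(J,L)$ which is not in the first phase. As it was unmet, $J$ does not contain the spike which opened the preceding falling phase. So $J$ begins to the right of the finest cell containing that spike. Let $(J',U)$ be the last active demand of that falling phase whose deadline lies to the left of $J$. Then $J'$ lies to the left of $J$.

We claim that $U<L$. If the falling phase is still in progress at the left end of $J$, the level there is $U$, and the claim follows because the demand was unmet. Otherwise the falling phase was ended by a demand for more than $U$. The level has stayed above $U$ since then, and again $U<L$.

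In the same way every active low demand has, to its left, an active high demand of the preceding phase with a strictly larger value. Suppose $k\ge2$ and trace these predecessors back from the last rising phase. We obtain $2k-1$ disjoint intervals whose demands alternate high, low, …, high, each low value being smaller than both adjacent high values. Every adequate measure therefore has at least $k$ peaks.

For each width the integrand of $S$, summed over $t$, is a trigonometric polynomial whose coefficients are found in $O(n^2)$ operations. There are $O(n^2)$ demands, and each is checked in $O(n)$ operations from the cell maxima and minima. □

### 6.3. Three lemmas.

Fix an admissible width $w$ and put $\lambda=nw$. Note that $\lambda\ge\log n$.

**LEMMA 6.1.** *If $\nu$ and $\nu'$ are adequate and $J$ is a run of $j\ge3$ cells, then*
$$\underline{\nu'}(J)\le e^{C/\sqrt j}\max\{r_w,\overline\nu(J)\}.$$

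PROOF. For every run $I$, the first inequality in (3.2) gives
$$S(I)\le(\sqrt d+2z)^2\max\{r_w,\overline\nu(I^+)\}.\tag{6.3}$$
Let $I$ be $J$ without its end cells, so that $d\ge4(j-2)z^2$. Combine (6.3) with $\underline{\nu'}(J)\le S(I)/(\sqrt d-z)^2$. □

**LEMMA 6.2.** *Let $\mu(C_i)>0$ and $\Lambda_i=m\mu(C_i)/S(C_i^+)$. Then $\mathbb P_\mu(\Lambda_i>t)\le\sqrt{2e/t}$, and $\mathbb P_\mu(\Lambda_i>t)\le8/t$ unless $C_i$ is the first or the last cell. Every adequate $\nu$ satisfies*
$$\max_{|i'-i|\le2}\max\{r_w,\overline\nu(C_{i'})\}\ge\frac{\mu(C_i)}{4w\Lambda_i}.\tag{6.4}$$

PROOF. Inequality (6.4) follows from (6.3) with $I=C_i^+$, because $(\sqrt d+2z)^2\le4d\le12mw/\pi$.

For the tail bounds, Anderson's inequality allows us to replace $\mu$ by its restriction to $C_i$. Then $\mathbb ES(C_i^+)\ge m\mu(C_i)/2$ by (6.2), and (6.1) gives the first bound.

For the second, write $A=A_{C_i^+}$ and $\mathbf e=(e^{it\theta})_{t\le n}$. For a unit atom at $\theta$, the possibly nonzero eigenvalues of $A^{1/2}TA^{1/2}$ are $\frac12(\mathbf e^*A\mathbf e\pm|\mathbf e^{\mathsf T}A\mathbf e|)$. As $A$ is the sum of $m$ consecutive shifts of one real nonnegative definite matrix,
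$$|\mathbf e^{\mathsf T}A\mathbf e|\le\frac1m\Big|\sum_{t=0}^{m-1}e^{2it\theta}\Big|\,\mathbf e^*A\mathbf e\le\frac{\mathbf e^*A\mathbf e}{m\sin\theta}\le\frac12\mathbf e^*A\mathbf e$$
for $w\le\theta\le\pi-w$. The largest eigenvalue is thus at most three quarters of the trace. By convexity this remains true after integration over $\theta\in C_i$, and (6.1) applies. □

The next lemma takes the place of Whittle's approximation. For a density $g$ put $Q(\omega)=\mathbf e^*T(g)^{-1}\mathbf e$ with $\mathbf e=(e^{it\omega})_{t\le n}$. This is the reciprocal of the Christoffel function of $g$. Let $\varphi(y)=y-1-\log y$. Part (a) is a Jensen inequality of the Berezin–Lieb type.

**LEMMA 6.3.** *Suppose that $r\le g\le re^\lambda$ for some $r>0$.*

(a) *If $\mu$ consists of a positive density $f$ and an atomic part $\mu_a$, then*
$$2\,\mathrm{KL}(\mu,g)\le\int\varphi(f/g)\,Qg+\int Q\,d\mu_a.\tag{6.5}$$

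(b) *For every cell, $\int_{C_i}Qg\le C\lambda$.*

(c) *If $0<c\le rm/\varepsilon$ and $g\ge c$ on $C_i^+$, then $Q\le4n/c$ on $C_i$.*

PROOF. Associate $p(\omega)=\sum_{t\le n}v_te^{it\omega}$ with $v\in\mathbb R^n$, so that $v^{\mathsf T}T(g)v=\int|p|^2g$. Then $Q=\sum|p_j|^2$ for any basis which is orthonormal with respect to $T(g)$.

(a) Choose such a basis which also diagonalizes $T(\mu)$, and let $\gamma_j=\int|p_j|^2d\mu$. Then $2\,\mathrm{KL}(\mu,g)=\sum\varphi(\gamma_j)$. Jensen's inequality for the probability density $|p_j|^2g$ gives $-\log\gamma_j\le\int|p_j|^2g\log(g/f)$. Summing over $j$ yields (6.5).

(b) Let $s=\lceil e^2\lambda\rceil$. The vectors whose polynomial vanishes to order $s$ at the left end of $C_i$ form a subspace of codimension at most $2s$. For these, Taylor's formula gives
$$|p|\le\frac{\lambda^s}{s!}\sqrt n\,\|v\|\le e^{-s}\sqrt n\,\|v\|\qquad\text{on }C_i.$$
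Take an orthonormal basis which extends one of this subspace. Each basis vector has $\|v\|^2\le1/r$, so those in the subspace contribute at most $n^2e^{\lambda-2s}\le1$ to $\int_{C_i}Qg$ in total. Each of the others contributes at most $1$.

(c) Extend $g$ evenly to the circle and let $\|p\|_g^2=\int_{-\pi}^{\pi}|p|^2g\,d\theta/2\pi$. Then $Q(\omega)$ is the supremum of $|p(\omega)|^2/\|p\|_g^2$ over complex $v$. The product $p(\theta)H(\theta-\omega)$ has at most $2n$ Fourier coefficients. For $\omega\in C_i$, the Cauchy–Schwarz inequality and (3.1) give
$$|p(\omega)H(0)|^2\le2n\int_{-\pi}^{\pi}|p(\theta)H(\theta-\omega)|^2\frac{d\theta}{2\pi}\le2n|H(0)|^2\Big(\frac1c+\frac{\varepsilon}{mr}\Big)\|p\|_g^2.\qquad\square$$

### 6.4. Proof of Theorem 4.1.

Let $\Omega$ be the event that $\mu$ is adequate and $M\le\hat M\le44M/(\alpha^2\beta)$. By Theorem 3.1 and Markov's inequality its probability is at least $1-\alpha-\beta/4$. On $\Omega$ we have $\hat k\le K$. Choose $C_0$ so large that every $w=\pi2^{-j}$ with $j\ge2$ and $nw\ge C_0\ell$ is admissible and satisfies
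$$r_w\le M/R\qquad\text{on }\Omega.\tag{6.6}$$

PROOF OF (a). Comparison with white noise of the same total power shows that $\Delta_1(\mu_R)\le\frac n2\log(2R)$. This proves the claim if $K>n$. It also does so if there is no width as above, since then $n\le C\ell$. Otherwise take the smallest such width, so that $\lambda\le2C_0\ell$, and work on $\Omega$.

Let $r=M/R$, let $f$ be the density of $\mu_R$, and put $g=\max\{\hat f_w,r\}$. Then $g$ has at most $\hat k$ peaks, and
$$r_w\le f,\qquad r_w\le g\le n\hat M\le\min\{r_we^\lambda,\ r_wm/\varepsilon\}.\tag{6.7}$$
We shall modify $g$, without adding peaks, so that it is close to $\mu_R$.

*Step 1. The function $g$ covers $f$.* Call a cell *special* if it is at most three cells away from a cell containing $0$, $\pi$ or a peak point of $\mu$. Let $\omega$ lie in a cell which is not special. Then $f\ge f(\omega)$ on the three cells to its left or on the three cells to its right. Comparison with the total mass gives $f(\omega)\le n\hat M$. Lemma 6.1, applied to $\mu$ and $\hat\nu$ on these three cells, and the definition (3.3) now yield
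$$f\le Cg\qquad\text{outside the special cells.}\tag{6.8}$$

*Step 2. Monotone stretches.* Call a cell *regular* if it is more than five cells away from every cell containing a turning point of $\mu$ or $\hat\nu$. A *stretch* is a maximal run of regular cells. There are at most $CK$ stretches and at most $CK$ irregular cells. Both $f$ and $g$ are monotone on each stretch together with its two adjacent cells.

For a run $J$ of $j\ge7$ cells within a stretch,
$$\inf_Jf\le e^{C/\sqrt j}\sup_Jg,\qquad\inf_Jg\le e^{C/\sqrt j}\sup_Jf.\tag{6.9}$$
The first inequality follows from Lemma 6.1 and $f\le n\hat M$. For the second, suppose that $\hat\nu$ is nondecreasing there, and let $J'$ be $J$ without its first four cells. By (3.3), $\inf_Jg\le\max\{r,\underline{\hat\nu}(J')\}$. Now apply Lemma 6.1 on $J'$ with the roles of $\mu$ and $\hat\nu$ exchanged. The nonincreasing case is symmetric.

*Step 3. The modification.* On a stretch where $f$ and $g$ are monotone in the same direction, put
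$$\tilde g=\operatorname{median}(g_{\min},f,g_{\max}),$$
where $g_{\min}$ and $g_{\max}$ are the extreme values of $g$ on that stretch. Elsewhere put $\tilde g=g$. Each monotone piece of $g$ is replaced by a piece with the same direction and within the same range. Hence $\tilde g$ has at most $\hat k$ peaks and satisfies (6.7). As $\tilde g\ge\min\{f,g\}$, it also satisfies (6.8).

Suppose that the cell of $\omega$ has at least $j\ge7$ cells of its stretch on either side. We claim that
$$|\log(f(\omega)/\tilde g(\omega))|\le C/\sqrt j.\tag{6.10}$$
Let $J_-$ and $J_+$ consist of the $j$ cells to the left and to the right of the cell of $\omega$. By symmetry assume that $g$ is nondecreasing.

If $f$ is nonincreasing, then on $J_+$ we have $g\ge g(\omega)$ and $f\le f(\omega)$, and on $J_-$ the reverse inequalities hold. So (6.9) gives (6.10).

If $f$ is nondecreasing there are three cases. If $f(\omega)<g_{\min}$, then $f\le f(\omega)<\tilde g(\omega)\le g$ on $J_-$, and we use the second inequality of (6.9). If $f(\omega)>g_{\max}$, then $g\le\tilde g(\omega)<f(\omega)\le f$ on $J_+$, and we use the first. In the remaining case $\tilde g(\omega)=f(\omega)$.

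*Step 4. The divergence.* Apply Lemma 6.3 to $\mu_R$ and $\tilde g$, with lower bound $r_w$, and split (6.5) into cells. A cell covered by (6.10) contributes at most $C\lambda/j$. All such cells together contribute at most $CK\lambda\log n$.

At most $CK$ cells remain. By (6.7), $\log(\tilde g/f)\le\lambda$, so each of them contributes at most
$$C\lambda^2+\int_{C_i}Q\,d\mu_R.$$
If the cell is not special, the integral is at most $C\lambda$ by (6.8) and Lemma 6.3(b).

If $C_i$ is special, then $\tilde g=g$ on $C_i^+$. The part $\mu_R-\mu$ has density at most $r\le\tilde g$ and contributes at most $C\lambda$. If $\mu(C_i)>0$, then (3.3) and (6.4) give $\tilde g\ge\min\{n\hat M,\mu(C_i)/(4w\Lambda_i)\}$ on $C_i^+$. Lemma 6.3(c) therefore gives $\int_{C_i}Q\,d\mu\le4+16\lambda\Lambda_i$. With $\Lambda_i=0$ when $\mu(C_i)=0$, we have shown that
$$\mathrm{KL}(\mu_R,\tilde g)\le CK\lambda^2+C\lambda\sum_{i\ \rm special}\Lambda_i.\tag{6.11}$$

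The special cells are nonrandom and there are at most $CK$ of them. By Lemma 6.2, the two end cells have $\Lambda_i\le C/\beta^2$ except with probability $\beta/4$. Except with probability $\beta/4$, all the others have $\Lambda_i\le CK/\beta$. Truncated at this level, the latter have an expected sum of at most $CK\log(eK/\beta)\le CK\lambda$. By Markov's inequality, except with total probability $3\beta/4$,
$$\sum_{i\ \rm special}\Lambda_i\le CK\lambda/\beta^2.\tag{6.12}$$
Inserting this in (6.11) proves (a). □

PROOF OF (b). Use the given width, and take $r=r_w$ and $g=\hat f_w$. Steps 1 and 2 are unchanged. This time we apply Lemma 6.3 to $g$ itself.

Let $\eta=(K/n)^{1/3}$. On a stretch, $\log f$ is monotone with range at most $\lambda$. The stretches can thus be cut into at most $CK\lambda/\eta$ intervals on each of which $\log f$ varies by at most $\eta$. Suppose a cell has $j\ge7$ whole cells of the same interval on either side. Then (6.9) and the monotonicity of $g$ give $|\log(f/g)|\le\eta+C/\sqrt j$ on it, so it contributes at most $C\lambda(\eta^2+1/j)$ to (6.5).

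There are $\pi n/\lambda$ cells in all. At most $CK\lambda/\eta$ of them are not of this kind, and these are treated as in Step 4. Together with (6.12) this gives
$$\mathrm{KL}(\mu,\hat f_w)\le C\big(n\eta^2+K\lambda^3/\eta+K\lambda^2/\beta^2\big)\le Cn^{1/3}K^{2/3}\lambda^3/\beta^2.\qquad\square$$

### 6.5. Proof of Theorem 4.2.

The length condition ensures that there is a width with $nw\ge C_0\ell$. Take the smallest one and work on $\Omega$, where $r_w\le c$ by (6.6). Let $\nu$ be adequate. If the constant in the theorem is large enough, Lemma 6.1 shows that $\underline\nu(J_1)$ and $\underline\nu(J_2)$ are at most $e^{\eta/4}c$. It remains to show that $\overline\nu(J)>e^{\eta/4}c$.

In case (i) this follows from Lemma 6.1 and $1+\eta>e^{\eta/2}$. In case (ii) it follows from (6.4) for the cell of the atom, since $\Lambda_i\le C/\beta^2$ except with probability $3\beta/4$. □

### 6.6. Proof of Theorem 5.1.

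PROOF OF (a). Constants may now depend on $K$, $B$ and $\alpha$. Put $N=\lceil B\rceil+1$, $\tau=\lfloor n/(q+N)\rfloor$ and
$$W(u)=\Big(\frac1\tau\sum_{t=1}^\tau e^{itu}\Big)^N=\sum_tW_te^{itu}.$$
Then $|W|$ is bounded away from zero for $|u|\le2/n$, and
$$|W(u)|+n^{-1}|W'(u)|\le C\min\{1,|nu|^{-N}\},\qquad|u|\le\pi.\tag{6.13}$$
For a sequence $x$ define the linear statistics
$$Y_j(x;\theta)=2\sum_tW_t\,x_{t+j\tau}\,e^{-i\theta(t+j\tau)},\qquad j=0,\dots,q.$$
The transfer function of $Y_j$ is $2W(\omega-\theta)e^{ij\tau(\omega-\theta)}$.

Let $\mathcal E(D,\eta)$ be the event that $n^{-1}\sum X_t^2\le D$ and that there is a signal
$$\mathsf s_t=\operatorname{Re}\sum_{l=1}^Ka_le^{i\omega_lt},\qquad\omega_l=\omega_1+\delta x_l,$$
with the following properties:

(E1) $n^{-B/q}\le n\delta\le\eta$, $\ \omega_1\in[1/B,\pi-1/B]$, $\ x_1=0$ and $1\le x_{l+1}-x_l\le B$;

(E2) $1/D\le|a_l|\le D$, $\ |\sum a_l|\ge1/D$ and $|\operatorname{Im}x_*|\ge1/D$, where $x_*=\sum a_lx_l/\sum a_l$;

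(E3) $|Y_j(X-\mathsf s;\theta)|\le\eta(n\delta)^q$ for $0\le j\le q$ and $|\theta-\omega_1|\le1/n$.

The parameters, including $\delta$, range over a compact set, so this is a closed event.

*Power.* On Test bed 5.1 take for $\mathsf s$ the realization of the $K$ lines. The $a_l$ are independent circular complex Gaussian variables. The quantities in (E2) are almost surely nonzero, and the masses and the $x_l$ range over a compact set. We may therefore fix $D$ so that (E2) and the variance condition hold with probability at least $1-\alpha/2$, uniformly over the test bed.

The residual $X-\mathsf s$ has spectral measure $\mu_0$. By (6.13), for $|\theta-\omega_1|\le1/n$ both $Y_j(X-\mathsf s;\theta)$ and $n^{-1}\partial_\theta Y_j(X-\mathsf s;\theta)$ have variance at most $C(\sigma^2/n+n^{-2N})\le C/\rho$. The supremum in (E3) thus has expectation at most $C\rho^{-1/2}$. Consequently, for each $\eta$ there is an $A\ge1$ such that $\mathcal E(D,\eta)$ has probability at least $1-\alpha$ whenever
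$$A\rho^{-1/(2q)}\le n\delta\le\eta.\tag{6.14}$$
The lower bound in (E1) follows from (6.14) because $\rho\le n^{2B}$.

*Size.* We claim that there is an $\eta>0$ such that $\mathbb P_\nu(\mathcal E(D,\eta))\le\alpha/3$ for all $n\ge1/\eta$ and all $\nu$ with $k(\nu)<K$. If not, there is a sequence of counterexamples with $\eta\to0$ and $n\to\infty$. We shall repeatedly pass to subsequences and shrink the event $\mathcal E$, always keeping its probability bounded away from zero.

By (6.1) the total mass of $\nu$ is bounded. The density of $\nu$ increases towards its peak points, so
$$\text{at distance at least }t\text{ from the peak points it is at most }C/t.\tag{6.15}$$
The negative frequencies of $\mathsf s$ contribute $O(n^{-N})$ to $Y_j$. Hence on $\mathcal E$, uniformly for $|\theta-\omega_1|\le1/n$,
$$Y_j(X;\theta)=\sum_la_lW(\omega_l-\theta)e^{ij\tau(\omega_l-\theta)}+o((n\delta)^q).\tag{6.16}$$
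In particular $|Y_0(X;\theta)|\ge c_1$ for a constant $c_1>0$.

*Step 1. The approximate position is nonrandom.* Suppose that $\theta\in[0,\pi]$ is at distance at least $j/n$ from the peak points. By (6.13) and (6.15), $\mathbb E|Y_0(X;\theta)|^2\le C/j$, so $\mathbb P(|Y_0(X;\theta)|\ge c_1)\le4e^{-j/C}$. Sum this over the grid of multiples of $1/n$. Outside an event of arbitrarily small probability, only a bounded number of nonrandom grid points can have $|Y_0|\ge c_1$. After shrinking $\mathcal E$, there is therefore a nonrandom $\theta$ with $|\theta-\omega_1|\le1/n$ on $\mathcal E$.

Let $\nu^\circ$ be the symmetric version of $\nu$ on $[-\pi,\pi]$. Linear statistics $V,V'$ with transfer functions $p,p'$ satisfy
$$\mathbb EV\overline{V'}=\int p\,\overline{p'}\,d\nu^\circ,\qquad\mathbb EVV'=\int p(\omega)p'(-\omega)\,d\nu^\circ(\omega).$$
Suppose they are combinations of the $Y_j$, at a frequency bounded away from $0$ and $\pi$, with coefficients $O(n^B)$ and with bounded variances. Then $p$ and $p'$ are $O(1/n)$ on $[-\pi,0]$, and the Cauchy–Schwarz inequality gives $\mathbb EVV'\to0$. Limits of such statistics are therefore *circular* complex Gaussian.

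*Step 2. The scale and the center are nonrandom.* Write $Y_j=Y_j(X;\theta)$. The common variance $v$ of $Y_0$ and $Y_1$ is bounded above and away from zero. Regress $Y_1$ on $Y_0$:
$$Y_1=uY_0+s\xi,\qquad\mathbb E\xi\overline{Y_0}=0,\qquad\mathbb E|\xi|^2=1,\qquad s^2=v(1-|u|^2).$$
Here $u\in\mathbb C$ and $s\ge0$ are nonrandom. On $\mathcal E$, (6.16) gives
$$Y_1/Y_0=e^{i\tau(\omega_1-\theta)}(1+i\tau\delta x_*)+o(n\delta).\tag{6.17}$$
By (E2), the variable $\Gamma=\big||Y_1/Y_0|-1\big|$ is thus of exact order $n\delta$ on $\mathcal E$.

On $\mathcal E$ we also have $\Gamma\le Cs(1+|\xi|)$. Shrink $\mathcal E$ so that $\xi$ is bounded on it. Then $n\delta\le Cs$, and in particular $s^{-q}=O(n^B)$. By Step 1, $(Y_0/\sqrt v,\xi)$ converges in law to a pair of independent standard circular variables.

It follows that along a subsequence $\Gamma/s$ converges in law to an almost surely positive limit. This is clear if $s$ has a positive limit. If $s\to0$, then $|u|\to1$ and $\Gamma/s=|\operatorname{Re}(\bar u\xi/Y_0)|+o_P(1)$, which gives the same conclusion. Shrinking $\mathcal E$ again, we obtain
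$$s\asymp n\delta\quad\text{on }\mathcal E,\qquad\text{and hence }s\to0.$$

Now (6.17) gives $e^{i\tau(\omega_1-\theta)}=u+O(s)$ on $\mathcal E$, where $|\tau(\omega_1-\theta)|\le1$. Define the nonrandom center $\theta'=\theta+\tau^{-1}\arg u$ and put $y_l=\tau(\omega_l-\theta')/s$. On $\mathcal E$ the vector $y=(y_1,\dots,y_K)$ lies in a fixed compact set of strictly increasing $K$-tuples.

*Step 3. The limit experiment.* Let
$$\chi(\omega)=\frac{e^{i\tau(\omega-\theta')}-1}{is}.$$
Let $V_j$ be the $j$th forward difference of $Y_0(X;\theta'),\dots,Y_j(X;\theta')$, divided by $(is)^j$. Its transfer function is $2W(\omega-\theta')\chi(\omega)^j$. By (6.16), on $\mathcal E$,
$$V_j=\sum_la_ly_l^j+o(1),\qquad j=0,\dots,q.\tag{6.18}$$
Since the $V_j$ are bounded with probability bounded away from zero, (6.1) shows that their variances are bounded.

Let $\kappa_n$ be the image of $4|W(\omega-\theta')|^2\,d\nu^\circ(\omega)$ under $\chi$. Then $\mathbb EV_j\overline{V_{j'}}=\int y^j\bar y^{j'}d\kappa_n(y)$. The measures $\kappa_n$ have bounded mass and bounded absolute moments of order $2q$, so a subsequence converges weakly to a measure $\kappa$. It is carried by $\mathbb R$, because $\operatorname{Im}\chi=s|\chi|^2/2$. The moments of order below $2q$ converge to those of $\kappa$, while the moment of order $2q$ may have an excess $\gamma\ge0$ in the limit.

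Write $\mathbf v(y)=(1,y,\dots,y^q)^{\mathsf T}$ and $\mathbf v(\infty)=(0,\dots,0,1)^{\mathsf T}$. By Step 1, $(V_0,\dots,V_q)$ converges in law to a circular Gaussian vector $V$ with covariance
$$\int\mathbf v(y)\mathbf v(y)^{\mathsf T}d\kappa(y)+\gamma\,\mathbf v(\infty)\mathbf v(\infty)^{\mathsf T}.$$
By (6.18) and the portmanteau theorem, with positive probability
$$V=\sum_{l=1}^Ka_l\mathbf v(y_l)\quad\text{for some real }y_1<\dots<y_K\text{ and nonzero }a_l.\tag{6.19}$$

We next show that $\kappa$ has at most $K-1$ atoms. Consider frequencies at which $\chi$ stays bounded. Those at circular distance at least $\pi/\tau$ from $\theta'$ have $|W(\omega-\theta')|\le(s|\chi|/2)^N\to0$. For the others, $W(\omega-\theta')\to1$ and $\chi(\omega)-\tau(\omega-\theta')/s\to0$. So $\kappa$ is the vague limit of the image of $2\nu$ under $\omega\mapsto\tau(\omega-\theta')/s$. We may assume that the rescaled peak points, of which there are at most $K-1$, converge in $[-\infty,\infty]$. By (6.15), $\kappa$ has a locally bounded density away from their limits.

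*Step 4. Counting dimensions.* Let $\Sigma$ be the support of $\kappa$, together with $\infty$ if $\gamma>0$. The vector $V$ has a Lebesgue density on the complex span $\mathcal W$ of $\{\mathbf v(y):y\in\Sigma\}$. Let $\mathcal V(y)$ be the complex span of $\mathbf v(y_1),\dots,\mathbf v(y_K)$. Let $\mathcal Y$ be the open set of increasing real $K$-tuples for which $\mathcal W+\mathcal V(y)=\mathbb C^{q+1}$.

For $y\in\mathcal Y$ the spaces $\mathcal W\cap\mathcal V(y)$ have complex dimension $\dim\mathcal W+K-q-1$ and depend smoothly on $y$. Their union is a smooth image of a manifold of real dimension
$$K+2(\dim\mathcal W+K-q-1)<2\dim\mathcal W,$$
because $3K<2q+2$. It is thus a null set in $\mathcal W$.

Hence (6.19) holds for some $V\in\mathcal W$ with $y\notin\mathcal Y$. Any $q+1$ of the vectors $\mathbf v(y)$, $y\in\mathbb R\cup\{\infty\}$, are linearly independent. So $\Sigma\cup\{y_1,\dots,y_K\}$ has at most $q$ points, and the corresponding vectors are independent. As all $a_l$ are nonzero, every $y_l$ belongs to the finite set $\Sigma$. Then $\kappa$ has at least $K$ atoms, contrary to Step 3. This proves the claim about the size.

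*Larger spacings.* Fix $\eta$ as in the claim and let $n'=\lfloor n/\log^2n\rfloor$. The final test rejects if $\mathcal E(D,\eta)$ occurs for the whole sample, or if it occurs for the first $n'$ observations, or if $\hat k\ge K$, where $\hat k$ is computed at level $\alpha/(3K)$. Its size is at most $\alpha$.

The first part has the required power in the range (6.14). The second has it for $\eta/n\le\delta\le\eta/n'$ and large $n$, by (6.14) applied with $n'$ and $\sigma=1$. For $\delta>\eta/n'$ apply Theorem 4.2(ii) to each line, with $c=1$, $R=(K+1)B$, $\beta=\alpha/(3K)$ and disjoint triples of intervals of length $C(\log n)/n$. This gives $\hat k\ge K$ with probability at least $1-\alpha$. □

PROOF OF (b). We compare two distributions for the data. Both contain white noise of variance $\sigma^2$. In the first we add mass $1$ spread uniformly over $[\pi/2,\pi/2+\delta]$, which gives a spectrum with one peak. In the second we add unit atoms at $\pi/2+\delta x_l$, where $x_1$ is uniform on $[0,1]$ and the gaps $x_{l+1}-x_l$ are independently uniform on $[1,B]$. For large $n$ this is a mixture over Test bed 5.1.

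In both cases
$$X_t=\operatorname{Re}\Big(e^{i\pi t/2}\int e^{i\delta xt}\,d\zeta(x)\Big)+\sigma Z_t,$$
where the $Z_t$ are independent standard Gaussian variables and $\zeta$ is an independent complex random measure whose law does not depend on $n$. Put $c_j=\int x^jd\zeta$ and $c=(c_0,\dots,c_{q-1})$. Taylor expansion gives
$$X_t=\operatorname{Re}\Big(e^{i\pi t/2}\sum_{j<q}c_j\frac{(i\delta t)^j}{j!}\Big)+e_t+\sigma Z_t,\qquad\mathbb E\frac{\|e\|^2}{\sigma^2}\le C\rho(n\delta)^{2q}=O(1).$$

In the first case $c$ has an everywhere positive density on $\mathbb C^q$. In the second case $c=\sum a_l\mathbf u(x_l)$, where $\mathbf u(x)=(1,x,\dots,x^{q-1})$ and $(a,x)$ has a density. We show that the law of $c$ is then absolutely continuous.

The derivatives of $c$ with respect to the $a_l$ span the complex space generated by the $\mathbf u(x_l)$. The quotient of $\mathbb C^q$ by this space has dimension $q-K\le K/2$. By Hermite interpolation, any $q-K$ of the real vectors $\mathbf u'(x_l)$ form a basis of the quotient. Take $a_l=1$ for $q-K$ indices and $a_l=i$ for $q-K$ others. The derivatives $a_l\mathbf u'(x_l)$ with respect to the $x_l$ then span the quotient over $\mathbb R$. The polynomial map $(a,x)\mapsto c$ is thus a submersion at one point, and hence almost everywhere. Absolute continuity follows.

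Given a sequence of tests, let $\Psi_n(\zeta)$ be the conditional probability of rejection given $\zeta$. Let $\Phi_n(c)$ be the same probability with the remainder $e$ deleted. The Cauchy–Schwarz inequality for a Gaussian shift gives
$$\Phi_n^2\le\exp(\|e\|^2/\sigma^2)\,\Psi_n,\qquad\Psi_n^2\le\exp(\|e\|^2/\sigma^2)\,\Phi_n.$$
The exponential factor is bounded in probability under both distributions.

If the size tends to zero, then $\Psi_n$, and hence $\Phi_n$, tends to zero in probability under the first distribution. The two laws of $c$ do not depend on $n$, and the second is absolutely continuous with respect to the first. So $\Phi_n$, and hence $\Psi_n$, also tends to zero in probability under the second distribution. The average power over the mixture therefore tends to zero, and so does the minimal power. □

## REFERENCES

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

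Anevski, D. and Soulier, P. (2011). Monotone spectral density estimation. *Ann. Statist.* **39** 418–438.

Batenkov, D., Goldman, G. and Yomdin, Y. (2021). Super-resolution of near-colliding point sources. *Inf. Inference* **10** 515–572.

Comte, F. (2001). Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli* **7** 267–298.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* **32** 1093–1136.

Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* **34** 335–348.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

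Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* **36** 1758–1785.

Fisher, R. A. (1929). Tests of significance in harmonic analysis. *Proc. Roy. Soc. London Ser. A* **125** 54–59.

Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* **38** 181–214.

He, X., Liu, P. and Wang, J. (2026). Two-point resolution in spectral super-resolution. arXiv:2605.04601.

Karnik, S., Romberg, J. and Davenport, M. A. (2022). Thomson's multitaper method revisited. *IEEE Trans. Inform. Theory* **68**. arXiv:2103.11586.

Liu, P. and Zhang, H. (2021). A theory of computational resolution limit for line spectral estimation. *IEEE Trans. Inform. Theory* **67**. arXiv:2003.02917.

Neumann, M. H. (1996). Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *J. Time Ser. Anal.* **17** 601–633.

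Shahram, M. and Milanfar, P. (2005). On the resolvability of sinusoids with nearby frequencies in the presence of noise. *IEEE Trans. Signal Process.* **53** 2579–2588.

Thomson, D. J. (1982). Spectrum estimation and harmonic analysis. *Proc. IEEE* **70** 1055–1096.

Wax, M. and Ziskind, I. (1989). On unique localization of multiple sources by passive sensor arrays. *IEEE Trans. Acoust. Speech Signal Process.* **37** 996–1000.

Welch, P. D. (1967). The use of fast Fourier transform for the estimation of power spectra. *IEEE Trans. Audio Electroacoust.* **15** 70–73.
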